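# How Many Characteristics Can Nuclear Norm Regularization Afford in Conditional Factor Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the exact limiting error of the nuclear norm estimator of a conditional factor model with asset-specific coefficients. The number of characteristics $p$ is proportional to the number of periods $T$, and the characteristics are independent. The limit is given by a deterministic convex program. From it we obtain a critical number of characteristics $p^\ast$. Below $p^\ast$ the error vanishes with the noise. Above it the estimator is inconsistent for every regularization parameter, even without noise. The threshold does not depend on the loadings, and it lies between one half and one times the reciprocal of the largest leverage of the factor path. It reaches the value suggested by the theory of Gaussian matrix measurements when all periods have equal leverage, and it can be far smaller otherwise. In a balanced model with small noise, the optimally tuned estimator is as accurate as least squares on half of the periods.

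## 1 Introduction

Conditional factor models let pricing errors and risk exposures move with asset characteristics. When each asset has its own coefficients, every added characteristic brings new parameters for every asset, while the time series stays the same length. This paper asks how many characteristics a sample of given length can support. We study the unconstrained model of Chen (2022),

$$y_{it}=x_{it}'(a_i+B_if_t)+\varepsilon_{it},\qquad i\le N,\ t\le T. \tag{1}$$

The return $y_{it}$ and the characteristics $x_{it}\in\mathbf R^p$ are observed, and the factors $f_t\in\mathbf R^K$ are latent. Stacking $\pi_{it}=a_i+B_if_t$ gives the $Np\times T$ matrix $\Pi=a1_T'+BF'$, of rank $r\le K+1$. Chen (2022) estimates it by

$$\hat\Pi\in\arg\min_{\Gamma=(\gamma_{it})}\ \frac12\sum_{i,t}(y_{it}-x_{it}'\gamma_{it})^2+\lambda\|\Gamma\|_\ast, \tag{2}$$

and then extracts $\hat a$, $\hat B$ and $\hat F$ from $\hat\Pi$. Under restricted strong convexity, Corollary 5.1 of that paper bounds the mean square error by a multiple of $K(Np+T)\log N/(NT)$. Its simulations include $K=2$, $p=37$, $T=250$ and $N=2000$, where this expression exceeds two. Such designs call for asymptotics in which $p/T$ does not vanish. We obtain three results in that regime.

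First, we determine the limiting error of $\hat\Pi$, constants included. It equals the error of a deterministic convex program that involves only $\Pi'\Pi$, the error variances, $p$ and $\lambda$.

Second, we find a sharp threshold. Let $Q$ be the projection onto the orthogonal complement of the row space of $\Pi$, and define

$$\omega=\min\Big\{\|\mathrm{diag}(w)Q\|_\ast:\ w\ge0,\ \sum_tw_t=1\Big\},\qquad p^\ast=\frac1{1-\omega^2}. \tag{3}$$

Below $p^\ast$, small noise produces small error. Above $p^\ast$, the error stays bounded away from zero for every $\lambda$, even if $\varepsilon_{it}=0$. If $h$ is the largest leverage of the factor path, then $1/(2h)\le p^\ast\le1/h$. The most extreme factor realizations therefore decide how many characteristics the estimator can use.

Third, we solve a balanced model in closed form. There, light regularization is optimal, and at small noise the estimator performs like least squares on half of the periods.

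Existing analyses of nuclear norm regularization in panel and trace regressions give error bounds up to constants (Negahban and Wainwright, 2011; Moon and Weidner, 2018; Chernozhukov et al., 2018). So does the analysis of column-wise measurements by Lee et al. (2023), who use a different norm. Beney and Filipović (2026) derive a population limit for a conditional factor model with a common loading function. They hold the distribution of the cross section fixed as $T$ grows.

The closest work concerns dense Gaussian measurements. There, sharp thresholds and exact errors are known (Donoho, Gavish and Montanari, 2013; Amelunxen et al., 2014; Thrampoulidis, Oymak and Hassibi, 2015). An $m\times n$ matrix of small rank $r$ requires about $2r(m+n+\sqrt{mn})$ measurements, whatever its singular vectors. For our dimensions this suggests the threshold $p=T/(2r)$. Each observation in (1), however, involves a single block of a single column, and we show that this prediction fails in general. In matrix completion, leverage scores are known to govern sample sizes up to logarithmic factors (Chen et al., 2015), and Capponi and Stojnic (2024) give exact worst-case results for a missing block. We know of no earlier exact error or sharp threshold for (2).

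Our proofs borrow several ideas. The view of the nuclear norm as a ridge penalty with a learned kernel is from Argyriou, Evgeniou and Pontil (2008). Our deterministic program is modeled on the auxiliary problem of Thrampoulidis, Oymak and Hassibi (2015), although their Gaussian comparison theorem does not apply here. We use leave-one-out arguments as in El Karoui (2018), a debiasing correction of the kind in Bellec and Zhang (2023), and Grothendieck's inequality as in Guédon and Vershynin (2016). Describing a phase transition through sensitivity to noise follows Donoho, Maleki and Montanari (2011).

Section 2 introduces the deterministic program and the threshold. Section 3 states the main results. Section 4 treats the balanced model, and Section 5 concludes. All proofs are in the appendices.

## 2 Approximation Strategy

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\ast$ for the operator, Frobenius and nuclear norms, $\circ$ for the entrywise product, and $e_t$ for the $t$th column of $I_T$. The $t$th columns of $\Pi$ and $\Gamma$ are $\pi_t$ and $\gamma_t$. For asset $i$, $X_i$ is the $T\times p$ matrix with rows $x_{it}'$, $y_i$ is the vector of returns, and $\Pi_i$ is the $i$th $p\times T$ block of $\Pi$. Positive constants $c$ and $C$ may change between occurrences. Limits are taken as $T\to\infty$, and "w.p.a.1" means with probability approaching one.

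Append $T$ rows of zeros to $\Pi$ and call the result $\Pi^+$. Let $\iota_t\in\mathbf R^{Np+T}$ be the coordinate vector of the $t$th added row, and let $\mathcal I=(\iota_1,\dots,\iota_T)$. Put $\sigma_{it}^2=E\varepsilon_{it}^2$ and $n_t=\sum_i\sigma_{it}^2$. The deterministic counterpart of (2) is

$$\bar\Pi\in\arg\min_{\Gamma\in\mathbf R^{(Np+T)\times T}}\ \frac12\sum_{t=1}^T\Big(\sqrt{\|\gamma_t-\pi_t^+\|^2+n_t}-\sqrt p\,\iota_t'\gamma_t\Big)_+^2+\lambda\|\Gamma\|_\ast. \tag{4}$$

The objective is convex and coercive, so a minimizer exists. Our results hold for any choice of minimizers in (2) and (4).

The loss in (4) has a simple interpretation. The square root is the size that the period-$t$ residual would have if $\gamma_t$ were unrelated to that period's data. An estimator can also align $\gamma_t$ with that period's characteristics, which moves the fitted values $\sqrt p$ times more per unit of length. The coordinate $\iota_t$ stands for this direction.

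The program also defines a ridge regression that can be run asset by asset. Set

$$D=\frac{(\bar\Pi'\bar\Pi)^{1/2}}{\lambda},\qquad z_i=(I_T+X_iX_i'\circ D)^{-1}y_i,\qquad W_i=X_i'\,\mathrm{diag}(z_i). \tag{5}$$

Stack the $W_i$ into $W$, and let $\tilde\Pi=WD$. Then $z_i$ is the vector of residuals of $\tilde\Pi$ for asset $i$.

Next let $\Pi^+=U\Lambda V'$ be a compact singular value decomposition, so that $Q=I_T-VV'$. The leverage of period $t$ is $h_t=(VV')_{tt}$, and $h=\max_th_t$.

**Proposition 2.1.** *For $1\le r<T$,*

$$\frac1{h(2-h)}\le p^\ast\le\min\Big\{\frac1h,\ \frac{T}{r(2-r/T)}\Big\}.$$

*Moreover, $p^\ast=T/[r(2-r/T)]$ if and only if all $h_t$ are equal.*

When $r=K+1$, the row space of $\Pi$ is spanned by $1_T$ and the columns of $F$. Then $Th_t-1$ is the squared Mahalanobis distance of $f_t$ from its sample mean. For example, factor realizations four standard deviations from the mean force $p^\ast\le T/17$. This is about 32 for the 549 months in the application of Chen (2022), where $p=37$.

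## 3 Asymptotic Analysis

We treat the loadings and factors as nonrandom.

**Assumption 3.1.** *(i) $c\le p/T\le C$ and $T^c\le N\le T^C$. (ii) $\max_{i,t}\|\pi_{it}\|\le C$. (iii) The errors and the entries of all $x_{it}$ are mutually independent. Each is an odd $C$-Lipschitz function of a standard normal variable, except that the first entry of $x_{it}$ may be the constant one. (iv) $Ex_{it}x_{it}'=I_p$ and $\sigma_{it}^2\ge c$.*

The assumption covers normal and uniform characteristics, an intercept and heteroskedastic errors. It does not restrict the rank of $\Pi$, and it does not include restricted strong convexity.

**Theorem 3.1.** *Suppose Assumption 3.1 holds, and let $\lambda=\kappa\sqrt{NT}$ for a fixed $\kappa>0$.*

*(i) $\|\hat\Pi-\tilde\Pi\|_F^2=o_p(NT)$.*

*(ii) $\|\hat\Pi'\hat\Pi-\bar\Pi'\bar\Pi\|_\ast+\|\Pi'\hat\Pi-\Pi^{+\prime}\bar\Pi\|_\ast=o_p(NT)$. In particular,*

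$$\frac1{NT}\|\hat\Pi-\Pi\|_F^2=\frac1{NT}\|\bar\Pi-\Pi^+\|_F^2+o_p(1).$$

By part (i), the assets interact only through the kernel $D$. Part (ii) gives the mean square error and also the limit of $\hat\Pi'\hat\Pi$, from which the factors are extracted.

For the threshold we require strong factors, and we require that no factor realization is isolated.

**Assumption 3.2.** *(i) The rank $r\ge1$ is fixed, the nonzero singular values of $\Pi$ are at least $c\sqrt{NT}$, and $\|B\|_2\le C\sqrt N$. (ii) For each $\eta>0$,*

$$\liminf_{T\to\infty}\ \min_{t\le T}\ T^{-1}\#\{u\le T:\|f_u-f_t\|\le\eta\}>0.$$

Part (ii) holds almost surely for bounded stationary ergodic factors, as one sees by covering their support with finitely many balls of radius $\eta/2$. We impose it because the mean square error does not register what happens in a vanishing fraction of periods.

**Theorem 3.2.** *Suppose Assumptions 3.1 and 3.2 hold, and fix $\epsilon\in(0,1)$.*

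*(i) Suppose $p\le(1-\epsilon)p^\ast$. Let $\max_{i,t}\sigma_{it}\le\sigma$ for a fixed $\sigma\in(0,1]$, and let $\lambda=\sigma\sqrt{NT}$. Then w.p.a.1*

$$\|\hat\Pi-\Pi\|_F^2\le C_1\sigma NT,$$

*where $C_1$ does not depend on $\sigma$.*

*(ii) Suppose $p\ge(1+\epsilon)p^\ast$. There is $c_1>0$ such that, w.p.a.1, the characteristics have the following property. For every $\lambda>0$ and every array of errors with $\sum_{i,t}\varepsilon_{it}^2\le c_1NT$, including the zero array,*

$$\|\hat\Pi-\Pi\|_F^2\ge c_1NT.$$

*The same bound holds for $\hat\Pi P$, for any orthogonal projection $P$.*

The bound in (ii) holds for all $\lambda$ at once, so cross-validation cannot avoid it. Nor can the second step of Chen (2022). That step returns $\hat a1_T'+\hat B\hat F'=\hat\Pi P$, where $P$ projects onto $1_T$ and the leading right singular vectors of the demeaned $\hat\Pi$.

## 4 Revisiting a Balanced Model

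Call the model *balanced* if every entry of $V$ equals $\pm T^{-1/2}$. An example is one factor that takes the values $\pm1$ equally often, with $a'B=0$. In a balanced model $p^\ast\sim T/(2r)$, and (4) can be solved explicitly.

**Corollary 4.1.** *Suppose Assumption 3.1 holds with $\sigma_{it}=\sigma$ and $p/T\to\phi$. Suppose the model is balanced, with singular values $d_k\sqrt{NT}$ for fixed $d_1,\dots,d_r>0$. Let $\nu_0>0$ be the unique solution of*

$$\frac{\phi\sigma^2}{\nu^2}+2\phi\sum_{k=1}^r\Big(1-\frac{\nu}{\sqrt{d_k^2+\nu^2}}\Big)=1, \tag{6}$$

*and put $\mathcal R=\nu_0^2/\phi-\sigma^2$. Let $\lambda=\kappa\sqrt{NT}$ for a fixed $\kappa>0$.*

*(i) $\|\hat\Pi-\Pi\|_F^2/(NT)\ge\mathcal R+o_p(1)$, with equality whenever $\kappa<\sigma\sqrt\phi$.*

*(ii) If $2r\phi<1$, then $\mathcal R/\sigma^2\to2r\phi/(1-2r\phi)$ as $\sigma\to0$. If $2r\phi>1$, then $\mathcal R$ stays bounded away from zero as $\sigma\to0$.*

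Least squares with $rp$ standard normal regressors and $n$ observations has risk $\sigma^2rp/(n-rp-1)$. The constant in (ii) corresponds to $n=T/2$. Part (i) says that every sufficiently light penalty is optimal, even though the fit then comes close to interpolating the data.

**Remark 4.1.** As a rough check, consider DGP1 of Chen (2022). Its population values are $\sigma^2=4$ and $(d_1^2,d_2^2,d_3^2)\approx(33.6,6.6,0.59)$. With $p=37$, equation (6) gives $\mathcal R\approx3.70$ for $T=250$ and $\mathcal R\approx1.68$ for $T=500$. The cross-validated errors in Table I of that paper range from 3.85 to 4.17 and from 1.58 to 1.82.

That design is not balanced and departs from Assumption 3.1, so the comparison is only indicative. The same paper reports much larger errors at very small penalties, using an iterative solver started at zero. Corollary 4.1 concerns exact minimizers and does not reproduce that feature.

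## 5 Concluding Remarks

We have derived the limiting error of the nuclear norm estimator when $p$ is proportional to $T$, together with the number of characteristics at which it breaks down. The threshold belongs to the estimator, and we do not claim that other methods fail above it. Below it, we have shown that the error vanishes with the noise, but we have not proved exact recovery from noiseless data.

Two extensions seem useful. One is to allow correlated or persistent characteristics. The other is to downweight extreme periods with data-driven weights, since Proposition 2.1 shows that $p^\ast$ is largest when leverage is equal across periods.

## Appendix A - Proof of Theorem 3.1

Let $\mathcal X(\Gamma)$ be the $N\times T$ matrix with entries $x_{it}'\gamma_{it}$. Its adjoint $\mathcal X^\ast$ maps $(z_{it})$ to the matrix with blocks $z_{it}x_{it}$. If $G\in\lambda\,\partial\|\Gamma\|_\ast$ and $D_\Gamma=(\Gamma'\Gamma)^{1/2}/\lambda$, the usual description of the subdifferential gives

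$$\|G\|_2\le\lambda,\qquad GD_\Gamma=\Gamma,\qquad G'\Gamma=\lambda^2D_\Gamma. \tag{A.1}$$

Multiplying each pair $(x_{it},\varepsilon_{it})$ by an independent random sign leaves $\hat\Pi$ and $W$ unchanged. We may therefore treat all entries, including the intercept, as independent, centered and sub-Gaussian. We use two standard facts (Vershynin, 2018, Theorems 3.1.1, 4.4.5 and 6.2.1):

- The variable $(\|X_i\|_2+\|y_i\|)/\sqrt T$ has bounded moments of all orders. It exceeds a suitable $C$ with probability at most $Ce^{-T}$.
- For a nonrandom matrix $R$ and $t\ne u$, the $L^q$ norms of $x_{it}'Rx_{it}-\mathrm{tr}R$ and $x_{it}'Rx_{iu}$ are at most $C_q\|R\|_F$.

**Proof of Theorem 3.1.** (i) Let $z=(z_{it})$, so that $W=\mathcal X^\ast(z)$. Lemmas A.1 and A.2 give $\mathrm{tr}D\le C$ and

$$\|W\|_2\le(1+o_p(1))\lambda,\qquad \langle W,\tilde\Pi\rangle=\lambda^2\mathrm{tr}D+o_p(NT),\qquad \|\tilde\Pi\|_\ast\le(1+o_p(1))\lambda\,\mathrm{tr}D. \tag{A.2}$$

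Expanding the square, the objective (2) at $\hat\Pi$ minus its value at $\tilde\Pi$ equals

$$\tfrac12\|\mathcal X(\hat\Pi-\tilde\Pi)\|_F^2+\big(\lambda\|\hat\Pi\|_\ast-\langle W,\hat\Pi\rangle\big)+\big(\langle W,\tilde\Pi\rangle-\lambda\|\tilde\Pi\|_\ast\big).$$

This difference is nonpositive. Comparison with $\Gamma=0$ gives $\lambda\|\hat\Pi\|_\ast=O_p(NT)$, so by (A.2) both brackets are at least $-o_p(NT)$. If $\hat z$ denotes the residuals of $\hat\Pi$, it follows that

$$\|\hat z-z\|_F^2=\|\mathcal X(\hat\Pi-\tilde\Pi)\|_F^2=o_p(NT). \tag{A.3}$$

We now pass from fitted values to coefficients. Let $\hat W=\mathcal X^\ast(\hat z)$ and $\hat D=D_{\hat\Pi}$. By (A.1), $\hat\Pi=\hat W\hat D$ and

$$\lambda^2\hat D_{tt}=\sum_i\hat z_{it}(y_{it}-\hat z_{it})\le\frac14\sum_iy_{it}^2.$$

Bernstein's inequality and $N\ge T^c$ give $\max_t\hat D_{tt}\le C/T$ w.p.a.1. Also $\max_i\|X_i\|_2\le C\sqrt T$ w.p.a.1. Write

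$$\hat\Pi-\tilde\Pi=(\hat W-W)\hat D+W(\hat D-D).$$

Column $t$ of $(\hat W_i-W_i)\hat D$ is $X_i'[(\hat z_i-z_i)\circ\hat De_t]$, which has norm at most $CT^{-1/2}\|\hat z_i-z_i\|$. The fitted values of this block are $(X_iX_i'\circ\hat D)(\hat z_i-z_i)$, and Schur's inequality gives $\|X_iX_i'\circ\hat D\|_2\le\|X_i\|_2^2\max_t\hat D_{tt}\le C$. By (A.3), both $(\hat W-W)\hat D$ and its image under $\mathcal X$ have squared Frobenius norm $o_p(NT)$. Using (A.3) again,

$$\|\mathcal X(W(\hat D-D))\|_F^2=o_p(NT).$$

Let $\mathcal B$ be the convex hull of the matrices $gg_1'/T$ with $g,g_1\in\{\pm1\}^T$. Grothendieck's inequality implies that every positive semidefinite matrix with diagonal at most $1/T$ lies in $2\mathcal B$. Hence $\hat D-D\in C\mathcal B$ w.p.a.1. Lemma A.3 now gives $\|W(\hat D-D)\|_F^2=o_p(NT)$, which proves (i).

(ii) With $\bar W$ as in Lemma A.1,

$$\tilde\Pi'\tilde\Pi-\bar\Pi'\bar\Pi=D(W'W-\bar W'\bar W)D,\qquad \Pi'\tilde\Pi-\Pi^{+\prime}\bar\Pi=(\Pi'W-\Pi^{+\prime}\bar W)D.$$

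By Lemma A.2 and $\mathrm{tr}D\le C$, both matrices have nuclear norm $o_p(NT)$. Part (i) and the inequality $\|G_1'G_2\|_\ast\le\|G_1\|_F\|G_2\|_F$ allow us to replace $\tilde\Pi$ by $\hat\Pi$. Taking traces gives the last claim. ∎

### A.1 Technical Lemmas

For a positive diagonal matrix $S$, let $H(S)=S(S+D)^{-1}D$. This is the parallel sum of $S$ and $D$. It is symmetric, and $w'H(S)w=\min_{w_1+w_2=w}(w_1'Sw_1+w_2'Dw_2)$. Therefore

$$0\preceq H(S)\preceq S,\qquad H(S)\preceq D,\qquad H(\tilde S)\preceq\theta H(S)\ \text{ if }\tilde S\preceq\theta S\text{ and }\theta\ge1. \tag{A.4}$$

Define $\bar\delta_t=\bar\pi_t-\pi_t^+$, $\rho_t=(\|\bar\delta_t\|^2+n_t)^{1/2}$ and $\tau_t=(\rho_t-\sqrt p\,\iota_t'\bar\pi_t)_+$. Let $\bar W$ have columns $\bar w_t=\tau_t(\sqrt p\,\iota_t-\bar\delta_t/\rho_t)$.

**Lemma A.1.** *The relations (A.1) hold for $(\bar W,\bar\Pi,D)$, and*

$$0<\tau_t\le\frac{\lambda}{\sqrt p-1},\qquad \lambda D_{tt}\le\frac{\sqrt{n_t+\|\pi_t\|^2}}{\sqrt p-1}. \tag{A.5}$$

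*Let $s_t=\rho_t/\tau_t$, $S=\mathrm{diag}(s_t)$ and $J=(S+D)^{-1}D$. Then*

$$\bar W(S+D)=\Pi^++\sqrt p\,\mathcal I\,\mathrm{diag}(\rho_t),\qquad s_t=1+pH(S)_{tt}, \tag{A.6}$$

$$\rho_t^2=n_t+\|\Pi(I-J)e_t\|^2+p\sum_uJ_{ut}^2\rho_u^2. \tag{A.7}$$

*Under the conditions of Theorem 3.1, $1\le s_t\le C$ and the entries of $D$ and $J$ are $O(1/T)$.*

**Proof.** The matrix $-\bar W$ is the gradient of the loss in (4) at $\bar\Pi$, so (A.1) holds. If $\tau_t=0$, then $\bar w_t=0$ and $D_{tt}=0$. Hence $\bar\pi_t=\bar WDe_t=0$ and $\tau_t=\rho_t>0$, a contradiction. Next, $\lambda\ge\|\bar w_t\|\ge\tau_t(\sqrt p-1)$. By the Cauchy–Schwarz inequality,

$$\lambda^2D_{tt}=\bar w_t'\bar\pi_t=\tau_t\Big(\frac{n_t-\bar\delta_t'\pi_t^+}{\rho_t}-\tau_t\Big)\le\tau_t\sqrt{n_t+\|\pi_t\|^2}.$$

This proves (A.5). The definition of $\bar W$ and $\bar\Pi=\bar WD$ give the first identity in (A.6), and hence

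$$\bar\Pi-\Pi^+=\sqrt p\,\mathcal I\,\mathrm{diag}(\rho_t)J-\Pi^+(I-J).$$

Taking column norms gives (A.7). Taking the $\iota_t$ coordinate of column $t$ gives $1/s_t=1-pJ_{tt}$. This is the second identity in (A.6), because $SJ=H(S)$. The last claims follow from (A.4) and (A.5). ∎

**Lemma A.2.** *Under the conditions of Theorem 3.1,*

$$\|W'W-\bar W'\bar W\|_2+\|\Pi'W-\Pi^{+\prime}\bar W\|_2=o_p(NT).$$

**Proof.** Fix an asset and drop $i$ from vectors and scalars. Call a random quantity *bounded* if each of its $L^q$ norms is bounded. Write $\simeq$ when a difference tends to zero in every $L^q$. All estimates are uniform in the asset and the periods.

*Step 1: deleting a period.* Let $\delta_t$ be column $t$ of $W_iD-\Pi_i$. Let $\Phi$ have columns $e_t\otimes x_t$, let $\mathbf D=D\otimes I_p$, and set

$$\Sigma=\mathbf D-\mathbf D\Phi(I+\Phi'\mathbf D\Phi)^{-1}\Phi'\mathbf D.$$

Here $\Phi'\mathbf D\Phi=X_iX_i'\circ D$ and $\mathrm{vec}(W_iD)=\Sigma\Phi y$. Since $0\preceq\Sigma\preceq\mathbf D$, the $p\times p$ blocks satisfy $\|\Sigma_{tu}\|_2\le C/T$. Also $\|\delta_t\|\le C+C\|X_i\|_2\|y\|/T$ is bounded. Both bounds remain true when observations are deleted.

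A superscript $t$ marks a quantity computed without observation $t$. The rank-one update formulas are

$$z_t=\zeta_t/m_t,\qquad \zeta_t=\varepsilon_t-x_t'\delta_t^t,\qquad m_t=1+x_t'\Sigma_{tt}^tx_t,$$

$$\delta_u=\delta_u^t+z_t\Sigma_{ut}^tx_t,\qquad \Sigma_{uv}=\Sigma_{uv}^t-\Sigma_{ut}^tx_tx_t'\Sigma_{tv}^t/m_t. \tag{A.8}$$

It follows that $\zeta_t$, $z_t$, $\sqrt T\|\delta_u-\delta_u^t\|$ and $T\,\mathrm{tr}(\Sigma_{uv}-\Sigma_{uv}^t)$ are bounded. By the Efron–Stein inequality, $\mathrm{Var}(\mathrm{tr}\Sigma_{uv})\le C/T$. Let $L_{uv}=E\,\mathrm{tr}\Sigma_{uv}$. Since $|\mathrm{tr}\Sigma_{uv}|\le C$, we obtain

$$x_t'\Sigma_{uv}^tx_t\simeq\mathrm{tr}\Sigma_{uv}\simeq L_{uv}. \tag{A.9}$$

The same estimates apply when a second observation is deleted.

*Step 2: $m_t\simeq s_t$.* Let $\tilde s_t=1+L_{tt}$ and $\tilde S=\mathrm{diag}(\tilde s_t)$. Then $m_t\simeq\tilde s_t$ by (A.9). The identity $\Sigma=\mathbf D-\mathbf D\Phi\Phi'\Sigma$ and (A.8) give

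$$\mathrm{tr}\Sigma_{uv}=pD_{uv}-\sum_tD_{ut}\,x_t'\Sigma_{tv}^tx_t/m_t.$$

Hence $L=pD-D\tilde S^{-1}L+DR$ for a matrix $R$ with entries $o(1)$. Equivalently, $L=H(\tilde S)(pI+R)$. The entries of $H(\tilde S)$ are $O(1/T)$, so $\tilde s_t=1+pH(\tilde S)_{tt}+o(1)$.

Suppose $\theta=\max_t\tilde s_t/s_t>1$. At a maximizing $t$, (A.4) and (A.6) give $\theta s_t\le1+\theta(s_t-1)+o(1)$. Thus $\theta\le1+o(1)$. Exchanging $s$ and $\tilde s$ gives the reverse bound, so $\tilde s_t=s_t+o(1)$.

*Step 3: moments of the debiased error.* Let $\Xi_i=W_i(S+D)-\Pi_i$, whose columns are $\xi_t=s_tz_tx_t+\delta_t$. Put $g_{tu}=E\delta_t'\delta_u$ and $b_t=\sigma_t^2+g_{tt}$, so that $E\zeta_t^2=b_t+o(1)$. We claim that

$$\|E\xi_t\|=o(1),\qquad E\|\xi_t\|^2=p(b_t+o(1)),\qquad E\xi_t'\xi_u=o(1)\quad(t\ne u). \tag{A.10}$$

Uniformly over unit vectors $w$, we have $w'\xi_t\simeq\zeta_tw'x_t+w'\delta_t^t$, and the right side has mean zero. Also $\|\xi_t\|^2/p\simeq\zeta_t^2$. This proves the first two claims. For the third, (A.8) and (A.9) give

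$$s_tE[z_tx_t'\delta_u]=-g_{tu}+L_{tu}b_t/s_t+o(1). \tag{A.11}$$

Now delete both $t$ and $u$, and mark the resulting quantities by $\diamond$. Let $k=x_t'\Sigma_{tu}^\diamond x_u$. Both $\sqrt Tk$ and $x_t'x_u/\sqrt T$ are bounded. The Schur complement formula gives $m_t^\diamond z_t+kz_u=\zeta_t^\diamond$, and likewise with $t$ and $u$ exchanged. Multiplying these two equations yields

$$z_tz_u\,x_t'x_u\simeq\frac{\zeta_t^\diamond\zeta_u^\diamond}{m_t^\diamond m_u^\diamond}\,x_t'x_u-k\,x_t'x_u\Big(\frac{(\zeta_t^\diamond)^2}{s_t^2s_u}+\frac{(\zeta_u^\diamond)^2}{s_ts_u^2}\Big). \tag{A.12}$$

Let $E_\diamond$ condition on the other periods. By conditional independence, $E_\diamond$ of the first term on the right is the inner product of $E_\diamond[\zeta_t^\diamond x_t/m_t^\diamond]$ with its counterpart for $u$. Bessel's inequality gives $\|E_\diamond[Yx_t]\|^2\le E_\diamond Y^2$ for any scalar $Y$. Taking $Y=\zeta_t^\diamond(1/m_t^\diamond-1/s_t)$ shows that $E_\diamond[\zeta_t^\diamond x_t/m_t^\diamond]\simeq-\delta_t^\diamond/s_t$ in Euclidean norm.

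For the second term, integrating over $x_u$ gives

$$E[k\,x_t'x_u(\zeta_t^\diamond)^2]=E[x_t'\Sigma_{tu}^\diamond x_t(\zeta_t^\diamond)^2]=L_{tu}b_t+o(1).$$

Thus (A.12) implies

$$s_ts_uE[z_tz_ux_t'x_u]=g_{tu}-L_{tu}(b_t/s_t+b_u/s_u)+o(1). \tag{A.13}$$

The quantity $E\xi_t'\xi_u$ is the sum of (A.13), (A.11), the counterpart of (A.11) with $t$ and $u$ exchanged, and $g_{tu}$. These terms cancel, which proves (A.10).

*Step 4: identifying the variances.* We have $\delta_t=\Xi_iJe_t-\Pi_i(I-J)e_t$, and the entries of $J$ are $O(1/T)$. By (A.10),

$$b_t=\sigma_t^2+\|\Pi_i(I-J)e_t\|^2+p\sum_uJ_{ut}^2b_u+o(1).$$

So the sums $\tilde\rho_t^2$ of $b_t$ over assets satisfy (A.7) up to $o(N)$. With $H=H(S)$, (A.4) gives

$$p\sum_uJ_{ut}^2s_u=p(HS^{-1}H)_{tt}\le pH_{tt}=s_t-1.$$

Let $\theta=\max_t|\tilde\rho_t^2-\rho_t^2|/s_t$. At a maximizing $t$ we get $\theta s_t\le\theta(s_t-1)+o(N)$, so $\theta=o(N)$.

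Stack the $\Xi_i$ into $\Xi$. In operator norm, we have shown that $E\Xi'\Xi=p\,\mathrm{diag}(\rho_t^2)+o(NT)$ and $\Pi'E\Xi=o(NT)$. Since $W=(\Pi+\Xi)(S+D)^{-1}$, comparison with (A.6) gives

$$\|EW'W-\bar W'\bar W\|_2+\|\Pi'EW-\Pi^{+\prime}\bar W\|_2=o(NT).$$

*Step 5: concentration.* For independent $T\times T$ matrices $Y_i$, symmetrization and Theorem 4.1.1 of Tropp (2015) give

$$E\Big\|\sum_i(Y_i-EY_i)\Big\|_2\le C\Big(\log T\sum_iE\|Y_i\|_2^2\Big)^{1/2}.$$

Take $Y_i=W_i'W_i$ or $Y_i=\Pi_i'W_i$. Since $\|W_i\|_2\le\|X_i\|_2\max_t|z_t|$ and each $z_t$ is bounded, $E\|Y_i\|_2^2\le C_\eta T^{2+\eta}$ for every $\eta>0$. The right side is therefore $o(NT)$, because $N\ge T^c$. ∎

**Lemma A.3.** *Under the conditions of Theorem 3.1, uniformly over $G\in\mathcal B$,*

$$\|\mathcal X(WG)\|_F^2\ge c\|WG\|_F^2-o_p(NT).$$

**Proof.** We first prove the bound in expectation, in the notation of Lemma A.2. Fix $G\in\mathcal B$, whose entries are at most $1/T$ in absolute value. Let $w=W_iGe_t=X_i'(z\circ Ge_t)$, which is bounded. A subscript $-t$ deletes the $t$th row, and $w^t$ is the same vector computed without observation $t$. Solving the equations in (5) for $z_{-t}$ in terms of $z_t$ gives $w=w^t+z_tRx_t$, where

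$$R=G_{tt}I_p-X_{-t}'\,\mathrm{diag}(G_{-t,t})\,(I+X_{-t}X_{-t}'\circ D_{-t,-t})^{-1}\,\mathrm{diag}(D_{-t,t})\,X_{-t}.$$

The matrix $R$ is independent of observation $t$, and $T\|R\|_2$ is bounded. With $\beta=\mathrm{tr}R/s_t$, it follows that $\|w-w^t\|\simeq0$ and $x_t'w\simeq x_t'w^t+\beta\zeta_t$. Given the other periods, the second moment of $x_t'w^t+\beta\zeta_t$ is

$$\|w^t-\beta\delta_t^t\|^2+\beta^2\sigma_t^2\ \ge\ \frac{\sigma_t^2}{\sigma_t^2+\|\delta_t^t\|^2}\,\|w^t\|^2.$$

We have $\|\delta_t^t\|\le C$ outside an event of probability $Ce^{-T}$. Summing over $i$ and $t$ gives

$$E\|\mathcal X(WG)\|_F^2\ge c\,E\|WG\|_F^2-o(NT).$$

By Step 5 above and $\|G\|_F\le1$, we may replace $E\|WG\|_F^2$ by $\|WG\|_F^2$, uniformly over $\mathcal B$.

It remains to remove the expectation on the left. By bilinearity, it suffices to control $\langle\mathcal X(WG),\mathcal X(WG_1)\rangle$ for the at most $16^T$ pairs of generators of $\mathcal B$. The random signs do not affect this quantity, so we return to the original data. Then $(X_i,y_i)$ is a $C$-Lipschitz function of independent standard normal variables.

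For $G=gg_1'/T$, row $i$ of $\mathcal X(WG)$ is the transpose of $T^{-1}\mathrm{diag}(g_1)X_iX_i'\,\mathrm{diag}(g)z_i$. Consider the set where $\|X_i\|_2+\|y_i\|\le C\sqrt T$. On this set $X_iX_i'$ is $C\sqrt T$-Lipschitz in Frobenius norm, and the resolvent identity shows that $z_i$ is $C$-Lipschitz in $(X_i,y_i)$. So the row is $C$-Lipschitz and has norm at most $C\sqrt T$. The contribution of asset $i$ to the inner product is therefore $C\sqrt T$-Lipschitz and at most $CT$ in absolute value.

Extend this contribution to the whole space with the same two bounds. The extension changes its mean by $o(1)$, and w.p.a.1 it changes none of the $N$ realized values. The sum of the extensions is $C\sqrt{NT}$-Lipschitz. By Gaussian concentration, it deviates from its mean by more than $\eta NT$ with probability at most $2e^{-c\eta^2NT}$. Since $N\to\infty$, a union bound completes the proof. ∎

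## Appendix B - Proofs of Proposition 2.1 and Theorem 3.2

Let $\mathcal A=\{A\in\mathbf R^{T\times T}:\|A\|_2\le1,\ AV=0\}$. For a nonnegative diagonal matrix $\mu$, norm duality gives $\|\mu Q\|_\ast=\max_{A\in\mathcal A}\mathrm{tr}(\mu A)$. By the minimax theorem,

$$\omega=\max_{A\in\mathcal A}\min_tA_{tt}. \tag{B.1}$$

For each $A\in\mathcal A$, the matrix $Z_A=UV'+\mathcal IA$ is a subgradient of the nuclear norm at $\Pi^+$. Its columns have norm at most one, and $\iota_t'Z_Ae_t=A_{tt}$.

**Proof of Proposition 2.1.** The choices $w=e_t$ and $w=1_T/T$ in (3) give $\omega\le\sqrt{1-h_t}$ and $\omega\le1-r/T$. The choice $A=Q$ in (B.1) gives $\omega\ge1-h$. These are the stated bounds, and they coincide when $h=r/T$.

Conversely, if $\omega=1-r/T$, a maximizer in (B.1) has trace at least $T-r$. The only such element of $\mathcal A$ is $Q$. Hence $h\le r/T$, and all leverages are equal because they sum to $r$. ∎

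**Proof of Theorem 3.2.** (i) The constants in this part do not depend on $\sigma$. Let $A$ attain (B.1). The component of $Z_Ae_t$ orthogonal to $\iota_t$ has norm at most $\sqrt{1-\omega^2}=1/\sqrt{p^\ast}$. Also $\iota_t'\bar\delta_t=(\rho_t-\tau_t)/\sqrt p$, and $\omega\to1$ because $p^\ast\ge p$. Thus for large $T$,

$$\|\bar\Pi\|_\ast-\|\Pi\|_\ast\ge\sum_t\bar\delta_t'Z_Ae_t\ge\sum_t\Big(\frac{\omega\rho_t-\tau_t}{\sqrt p}-\frac{\rho_t}{\sqrt{p^\ast}}\Big)\ge\frac1{\sqrt p}\sum_t\Big(\frac\epsilon4\rho_t-\tau_t\Big).$$

Comparing $\bar\Pi$ with $\Pi^+$ in (4) bounds the left side by $\sigma^2NT/(2\lambda)$. With (A.5) and $\lambda=\sigma\sqrt{NT}$, this gives $\sum_t\rho_t\le C\sigma T\sqrt N$.

By (A.5) again, $\|\bar\pi_t\|^2=\lambda^2\sum_uD_{ut}^2\le CN$, so $\rho_t\le C\sqrt N$. Hence $\|\bar\Pi-\Pi^+\|_F^2\le\sum_t\rho_t^2\le C\sigma NT$. Theorem 3.1(ii) gives the result.

(ii) We first construct a descent direction for (4), and then transfer it to the data.

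*Step 1: a descent direction.* Let $\chi=\sqrt{1-1/p}$. Then $\chi-\omega\ge(\chi^2-\omega^2)/2\ge\epsilon/(2p)$. By Lemma B.1, there is a diagonal matrix $\mu$ with

$$0\le\mu_t\le C,\qquad \mathrm{tr}\,\mu=T,\qquad \|\mu Q\|_\ast-\chi T\le-c. \tag{B.2}$$

Let $\mu Q=AG$ be the polar decomposition, with $G=(Q\mu^2Q)^{1/2}$ and $A\in\mathcal A$. Then $\mathrm{tr}(\mu A)=\mathrm{tr}\,G=\|\mu Q\|_\ast$. Define

$$\Delta=(\mathcal I-\chi Z_A)\mu.$$

This matrix has three properties.

First, the vector $d=\iota_t-\chi Z_Ae_t$ satisfies $\|d-\iota_t\|^2\le1-1/p$. So $2\iota_t'd\ge\|d\|^2+1/p\ge2\|d\|/\sqrt p$, and hence

$$\sqrt p\,\iota_t'\Delta e_t\ge\|\Delta e_t\|. \tag{B.3}$$

Second, Assumption 3.2(i) gives $h\le C/T$, so $T-\|\mu Q\|_\ast\le\sum_t\mu_th_t\le C$. Therefore

$$\|\Delta\|_F^2\le C\sum_t\mu_t(1+\chi^2-2\chi A_{tt})=C\big[T(1-\chi)^2+2\chi(T-\|\mu Q\|_\ast)\big]\le C.$$

Third, $(I-UU')\Delta Q=\mathcal IA(G-\chi Q\mu Q)$. Since $Q\mu^2Q\succeq(Q\mu Q)^2$ and the square root is operator monotone, $G\succeq Q\mu Q$. The nuclear norm of $G-\chi Q\mu Q$ thus equals its trace, and

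$$\mathrm{tr}(U'\Delta V)+\|(I-UU')\Delta Q\|_\ast\le-\chi\,\mathrm{tr}(V'\mu V)+\mathrm{tr}\,G-\chi\,\mathrm{tr}(\mu Q)=\|\mu Q\|_\ast-\chi T\le-c.$$

Let $\Gamma=\Pi^++\eta\sqrt{NT}\Delta$ for a small fixed $\eta>0$. By Lemma B.2, $\|\Gamma\|_\ast\le\|\Pi\|_\ast-c_2\sqrt{NT}$ for some $c_2>0$. By (B.3), the loss in (4) at $\Gamma$ is at most $\sum_tn_t/2$.

*Step 2: an interpolant with small nuclear norm.* Draw auxiliary errors $\varepsilon^0_{it}\sim N(0,\sigma_0^2)$, and take $\lambda_0=\sigma_0\sqrt{NT}$. Define $\bar\Pi$, $z$, $W$ and $\tilde\Pi$ for this auxiliary problem, using the actual characteristics. The constants $C$ below do not depend on $\sigma_0$. Comparing $\bar\Pi$ with $\Gamma$ in (4) and using (A.2), we have w.p.a.1

$$\|\tilde\Pi\|_\ast\le\|\Pi\|_\ast-(c_2-\sigma_0)\sqrt{NT}.$$

Also w.p.a.1, $\min_{i,t}\|x_{it}\|^2\ge p/2$, $\|\varepsilon^0\|_F\le2\lambda_0$, and $\|z\|_F^2\le2T\|W\|_2^2/p\le C\lambda_0^2$.

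Now take any error array $\varepsilon$. The residuals of $\tilde\Pi$ on the corresponding returns are $R=z+\varepsilon-\varepsilon^0$. The matrix with blocks $R_{it}x_{it}/\|x_{it}\|^2$ has fitted values $R$ and nuclear norm at most $\sqrt{2T/p}\,\|R\|_F$. Adding it to $\tilde\Pi$ gives a matrix with zero loss. For every $\lambda>0$, the nuclear norm of $\hat\Pi$ cannot exceed that of this matrix. Hence

$$\|\hat\Pi P\|_\ast\le\|\hat\Pi\|_\ast\le\|\Pi\|_\ast-(c_2-C\sigma_0)\sqrt{NT}+C\|\varepsilon\|_F.$$

On the other hand, pairing $\hat\Pi P$ with the polar factor of $\Pi$ gives $\|\hat\Pi P\|_\ast\ge\|\Pi\|_\ast-\sqrt r\,\|\hat\Pi P-\Pi\|_F$. Taking $\sigma_0$ and $c_1$ small proves the claim. ∎

### B.1 Technical Lemmas

**Lemma B.1.** *Suppose Assumptions 3.1(ii) and 3.2 hold. For each $\eta>0$ and all large $T$, there is a diagonal matrix $\mu$ with $0\le\mu_t\le C_\eta$, $\mathrm{tr}\,\mu=T$ and $\|\mu Q\|_\ast\le\omega T+C\eta$. The constant $C$ does not depend on $\eta$.*

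**Proof.** We may assume that $\eta$ is small. The rows $v_t=\Lambda^{-1}U'\pi_t^+$ of $V$ satisfy $\|v_t\|\le C/\sqrt T$ and $\|v_t-v_u\|\le C\|f_t-f_u\|/\sqrt T$.

Choose a maximal set of factor realizations at mutual distances greater than $2\eta$, and assign each period to a nearest one. By Assumption 3.2(ii), each resulting group has at least $c_\eta T$ periods. Replace each $v_t$ by the row at the center of its group, and orthonormalize the columns symmetrically. The resulting matrix $\tilde V$ has rows that are constant within groups, and $\|\tilde v_t-v_t\|\le C\eta/\sqrt T$. Let $\tilde Q=I-\tilde V\tilde V'$.

Take any nonnegative diagonal $\mu$ with trace $T$, and let $A\in\mathcal A$ attain $\|\mu Q\|_\ast$. Since $AV=0$,

$$\|\mu\tilde Q\|_\ast\ge\mathrm{tr}(\mu A\tilde Q)=\|\mu Q\|_\ast-\sum_t\mu_t\,e_t'A(\tilde V-V)\tilde v_t.$$

Because $\|e_t'(I-A)\|^2\le2(1-A_{tt})$, we have

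$$\|e_t'A(\tilde V-V)\|\le C\eta\big(T^{-1/2}+\sqrt{1-A_{tt}}\big).$$

Moreover, $\sum_t\mu_t(1-A_{tt})\le\sum_t\mu_th_t\le C$. The Cauchy–Schwarz inequality now gives $\|\mu\tilde Q\|_\ast\ge\|\mu Q\|_\ast-C\eta$. The same argument applies with $Q$ and $\tilde Q$ exchanged.

The map $\mu\mapsto\|\mu\tilde Q\|_\ast$ is convex and invariant under permutations within groups. Take a $\mu$ with $\|\mu Q\|_\ast=\omega T$ and average it within groups. This does not increase $\|\mu\tilde Q\|_\ast$, and it makes $\mu_t\le1/c_\eta$. The lemma follows. ∎

**Lemma B.2.** *Let $d_{\min}$ be the smallest diagonal entry of $\Lambda$. For every $\Delta$,*

$$\|\Pi^++\Delta\|_\ast\le\|\Pi\|_\ast+\mathrm{tr}(U'\Delta V)+\|(I-UU')\Delta Q\|_\ast+2\|\Delta\|_F^2/d_{\min}.$$

**Proof.** Let $G_1=U\Lambda^{1/2}+\Delta V\Lambda^{-1/2}$ and $G_2=V\Lambda^{1/2}+Q\Delta'U\Lambda^{-1/2}$. Then

$$\Pi^++\Delta=G_1G_2'+(I-UU')\Delta Q-\Delta V\Lambda^{-1}U'\Delta Q.$$

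The first term satisfies

$$\|G_1G_2'\|_\ast\le\tfrac12(\|G_1\|_F^2+\|G_2\|_F^2)\le\mathrm{tr}\Lambda+\mathrm{tr}(U'\Delta V)+\|\Delta\|_F^2/d_{\min}.$$

The last term has nuclear norm at most $\|\Delta\|_F^2/d_{\min}$. ∎

## Appendix C - Proof of Corollary 4.1

(i) We exhibit a minimizer of (4). Write $\phi_T=p/T$, and set $d_k=0$ for $r<k\le T$. For $\nu>0$, the matrix $Y=\Pi^+/\sqrt{NT}+\nu\mathcal I$ has singular values $\ell_k=\sqrt{d_k^2+\nu^2}$.

For $\theta\ge1-1/p$, soft-threshold these singular values at $\theta\nu$. This multiplies $\ell_k$ by $j_k=(1-\theta\nu/\ell_k)_+$. Call the thresholded matrix $\Gamma/\sqrt{NT}$. Because the model is balanced, $\iota_t'\gamma_t=\nu\sqrt{N/T}\sum_kj_k$ and $\|\gamma_t-\pi_t^+\|^2=N\nu^2\sum_km_k$ for every $t$, where

$$m_k=j_k^2+(1-j_k)^2\frac{d_k^2}{\nu^2}=\begin{cases}1+\theta^2-2\theta\nu/\ell_k,&\ell_k>\theta\nu,\\ d_k^2/\nu^2,&\ell_k\le\theta\nu.\end{cases}$$

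Suppose that

$$\frac{\phi_T\sigma^2}{\nu^2}+\phi_T\sum_{k\le T}m_k=1,\qquad \kappa=\theta\nu\Big(1-\phi_T\sum_{k\le T}j_k\Big). \tag{C.1}$$

The first equation says that each square root in (4) equals $\nu\sqrt{NT/p}$. The negative gradient of the loss at $\Gamma$ is then $(1-\phi_T\sum_kj_k)(\sqrt{NT}Y-\Gamma)$. By the second equation, it lies in $\lambda\,\partial\|\Gamma\|_\ast$. So $\Gamma$ minimizes (4), and its mean square error is $\nu^2/\phi_T-\sigma^2$.

As $\nu$ increases, the left side of the first equation decreases strictly from $\infty$ to $p(1-\theta)_+^2<1$. It therefore defines a continuous function $\nu(\theta)\ge\sigma\sqrt{\phi_T}$. The right side of the second equation is nonpositive at $\theta=1-1/p$ and tends to infinity with $\theta$. Hence (C.1) has a solution for every $\kappa>0$.

If $\theta\le1$, then $\sum_{k>r}m_k\le T/p^2$, and $m_k=2(1-\nu/\ell_k)+O(1/p)$ for $k\le r$. So $\nu(\theta)\to\nu_0$, uniformly over such $\theta$. If $\theta\ge1$, each $m_k$ is nondecreasing in $\theta$, so $\nu(\theta)\ge\nu(1)\to\nu_0$. With Theorem 3.1(ii), this proves the lower bound.

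For $\theta\ge1$ we also have $m_k\ge2j_k$, and thus

$$\kappa\ge\nu\Big(1-\frac{\phi_T}2\sum_km_k\Big)\ge\nu\Big(1-\phi_T\sum_km_k\Big)^{1/2}=\sigma\sqrt{\phi_T}.$$

So $\kappa<\sigma\sqrt\phi$ forces $\theta<1$ for large $T$, which gives equality.

(ii) If $2r\phi<1$, then (6) gives $\phi\sigma^2/\nu_0^2\ge1-2r\phi$. Hence $\nu_0\to0$ as $\sigma\to0$, and $\phi\sigma^2/\nu_0^2\to1-2r\phi$. This gives the stated limit. If $2r\phi>1$, the second term in (6) exceeds one for all small $\nu$, whatever $\sigma$ is. So $\nu_0$ stays bounded away from zero. ∎
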